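\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\T{\mathbb{T}}
\def\Pb{\mathbb{P}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\cH{\mathcal{H}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\eps{\varepsilon}
\newcommand{\app}{\hat f_p}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Polynomial argmin gains exactly one order]{Polynomial argmin gains exactly one order over Jackson's rate for univariate piecewise smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well a univariate function of H\"older smoothness $s>1$, possibly with a bounded number of jumps, can be approximated by $x\mapsto\arg\min_y p(x,y)$, where $p$ is a polynomial of degree $k$ in $x$ and $m$ in $y$. For $1\le r<\infty$ and all $k,m$ above a constant, the worst-case $L^r$ error has exact order $k^{-s}m^{-1}$. The same holds in the uniform norm, away from the jumps, up to a power of $\log(km)$. Three conclusions are drawn:
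(i) Total degree $d$ gives the $L^r$ rate $d^{-s-1}$, one order better than Jackson's rate for smooth functions, and jumps do not slow it down.
(ii) The gain from the degree in $y$ saturates, so the model misses the manifold width of the H\"older ball by the factor $m^{s-1}$. The lower bound $k^{-s}m^{-1}$ holds in every dimension.
(iii) In the worst case, the error certified by the semidefinite program of Henrion, Korda and Lasserre is at least of order $k^{-s}$, however large $m$ is.
\end{abstract}

\maketitle

\section{Introduction}

By Jackson's theorem, a function of smoothness $s$ on an interval is within $O(k^{-s})$ of a polynomial of degree $k$. One jump is enough to reduce the rate in $L^r$ to $k^{-1/r}$. To avoid this loss, Henrion, Korda and Lasserre \cite{hkl} approximate $f:\X\to\Y$ by the \emph{polynomial argmin}
\begin{equation}\label{argmin}
x\mapsto\app(x):=\min\{\arg\min_{y\in\Y}p(x,y)\},\qquad p\in\R[x,y].
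\end{equation}
They represent piecewise polynomials in this form, and they compute $p$ from samples by a semidefinite program (SDP).

Their conclusion leaves open the optimal rate of \eqref{argmin} on prescribed function classes, and its relation to the manifold width \cite{cohen}. They note that degree two in $y$ already matches polynomial approximation, and they conjecture better rates for discontinuous functions.

The main difficulty is to understand what the degree in $y$ contributes. With degree $k$ in $x$ and $m$ in $y$ there are about $km$ coefficients. So the error might be as large as $k^{-s}$, if the additional coefficients are useless, or as small as $(km)^{-s}$, if each is worth as much as a coefficient in Jackson's theorem. We show that for $s>1$ neither is the case.

\subsection*{Contribution}
Let $\X=[-1,1]$, and let $\Y\supset[-2,2]$ be a closed interval, possibly $\R$. Fix $s>1$ and put $\ell:=\lceil s\rceil-1$. Let $\cH^s$ be the set of $f\in C^\ell(\X)$ with
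\[
|f^{(i)}|\le1\quad(0\le i\le\ell),\qquad |f^{(\ell)}(x)-f^{(\ell)}(x')|\le|x-x'|^{s-\ell}.
\]
We write $f\in\cH^s_J$ if $\X$ splits into at most $J$ intervals, on each of which $f$ agrees with a member of $\cH^s$. Define
\[
\cE_r(k,m):=\sup_{f\in\cH^s_J}\ \inf_p\ \|f-\app\|_{L^r(\X)},
\]
where $p$ ranges over the polynomials with $\deg_xp\le k$ and $\deg_yp\le m$ for which \eqref{argmin} is defined on $\X$.

\begin{thm}\label{main}
Let $s>1$, $J\ge1$ and $1\le r<\infty$. There are $c,C,d_0>0$, depending only on $s,J,r$, such that
\[
\frac{c}{k^sm}\ \le\ \cE_r(k,m)\ \le\ \frac{C}{k^sm}\qquad\text{for all }k,m\ge d_0 .
\]
For $r=\infty$ and $J=1$, the same holds with the upper bound multiplied by $\log^{2s+1}(km)$.
\end{thm}

This theorem and its companions in Section~\ref{sec:lower} have the following consequences.
\begin{itemize}
\item With total degree $d$ the optimal $L^r$ rate is $d^{-s-1}$, with or without jumps. For these classes this answers the question of \cite{hkl} and confirms the conjecture made there.
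\item The exponent of $m$ does not grow with $s$. The manifold width of $\cH^s$ with $km$ parameters has order $(km)^{-s}$ \cite{dhm,siegel}, so the model attains it only when $m$ stays bounded.
\item The lower bound holds in any number $n$ of variables. It exceeds the manifold width by an unbounded factor when $s>n$ and $m\to\infty$ (Corollary~\ref{multi}).
\item The worst-case error certificate of the SDP in \cite{hkl} does not benefit from the factor $1/m$ (Proposition~\ref{sdp}).
\end{itemize}

The upper bound is the harder half. One would like to subtract a Jackson polynomial $h$ from $f$ and quantize the remainder with $m$ levels, but substituting $y-h(x)$ for $y$ raises the degree in $x$ to $km$. Instead, we take a polynomial $q$ that vanishes at $km$ points near the graph of $f$. Its degree in $x$ is too small to account for so many zeros, and we show by potential theory that $q$ must vary rapidly in $y$. A random differential operator turns this variation into real roots near $f(x)$. Finally, the Riemann--Roch theorem lets us select any $O(km)$ arcs of the resulting curve as an argmin, at the cost of a constant factor in the degrees.

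\medskip
\noindent{\bf Prior work and novelty.}
The approximant \eqref{argmin} originates in Marx et al.\ \cite{marx}, where $p$ is a Christoffel--Darboux polynomial of degree $2d$. They prove the $L^1$ rates $d^{-1/2}$ for Lipschitz functions and $d^{-1/4}$ for univariate functions of bounded variation. Oster and Schneider \cite{oster} discuss improvements for semi-algebraic and definable functions. For unrestricted $p$, the rate $k^{-s}$ on $\cH^s$ follows from \cite[\S2.1]{hkl}, and the rate $1/m$ follows from the representation of piecewise constant functions in \cite[Theorem 2.1]{hkl}. Theorem~\ref{main} says that these two gains can be multiplied, and that nothing more is possible. Rational approximation \cite{pp} corresponds to $m=2$, so it does not improve on $k^{-s}$ over $\cH^s$. In approximate implicitization \cite{dokken}, a count of coefficients gives high-order contact between a short arc and a curve of fixed degree, which is a local question. We are not aware of an earlier sharp rate for \eqref{argmin} with $s>1$.

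Several tools are classical: Bernstein's dyadic decomposition \cite{dl}, harmonic measure \cite{ransford} and the Meixner--Pollaczek polynomials \cite[\S9.7]{kls}. Prescribing the signs of a rational function on a real curve goes back to Witt \cite{witt}, and Lemma~\ref{select} adds a degree bound to this. For related uses of divisors in questions of positivity, see \cite{scheiderer,bbs}. The main new ingredients are the zero count of Lemma~\ref{count} and its combination with Lemma~\ref{tri}.

\subsection*{Outline}
Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:cover} constructs an algebraic curve that follows a given smooth graph. Section~\ref{sec:upper} converts this curve into an argmin. Theorem~\ref{main} is the combination of Theorems~\ref{lower} and~\ref{upper}.

\section{Lower bounds}\label{sec:lower}

The graph of $\app$ lies on an algebraic curve. In this section we exhibit a smooth function whose graph no such curve can follow closely.

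\subsection*{Notation and definitions}
A polynomial has \emph{bidegree at most $(k,m)$} if its degrees in $x$ and $y$ are at most $k$ and $m$. Throughout, $k,m\ge1$ and
\[
\eps:=k^{-s}m^{-1}.
\]
The letters $c,C$ denote positive constants that depend at most on $s,J,r$ and may change from line to line. The Lebesgue measure of $B$ is $|B|$.

\subsection{Smooth curves}
A real polynomial $q$, homogenized to bidegree $(k,m)$, defines a curve $Z\subset\Pb^1(\C)\times\Pb^1(\C)$. We call $Z$ \emph{smooth of bidegree $(k,m)$} if this form has no singular zero. We use the following standard facts; see \cite[II.8, III Ex.~5.6, IV.3, V.1]{hartshorne}.
\begin{itemize}
\item Forms defining smooth curves are dense among the real forms of bidegree $(k,m)$.
\item A smooth $Z$ is irreducible, of genus $(k-1)(m-1)$. Its real locus $Z(\R)$ is a finite disjoint union of circles in the torus $\Pb^1(\R)\times\Pb^1(\R)$.
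\item The line bundle $\mathcal O(k',m')$ has degree $km'+k'm$ on $Z$. If $k'\ge k$ and $m'\ge m$, each of its sections over $Z$ is the restriction of a form of bidegree $(k',m')$.
\item By Riemann--Roch, the sections of a line bundle on $Z$ whose degree is at least twice the genus have no common zero.
\end{itemize}

\begin{lem}\label{smooth}
Let $q\ne0$ have bidegree at most $(k,m)$, and let $\eta>0$. There is a smooth curve $Z$ of bidegree $(2k,2m)$ with the following property. For all but finitely many $x\in\X$, and every root $y\in[-3,3]$ of $q(x,\cdot)$, the curve $Z$ meets $\{x\}\times[y,y+\eta]$.
\end{lem}
\begin{proof}
Divide $q$ by its factors that depend on $x$ alone. This affects the roots for only finitely many $x$, and afterwards $q(x,\cdot)\not\equiv0$ for every $x$. By compactness there is $\kappa>0$ such that $\max_{[y,y+\eta]}q(x,\cdot)^2\ge2\kappa$ for all $(x,y)\in\X\times[-3,3]$. Any polynomial close enough to $q^2-\kappa$ changes sign on each of the required segments. Choose one that defines a smooth curve.
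\end{proof}

Let $Z=\{q=0\}$ be smooth. A point of $Z(\R)$ over $\X$ is \emph{special} if $x=\pm1$, or $y=\infty$, or $\partial_yq(x,y)=0$. Near any other point over $\X$, the curve is the graph of an analytic function $y(x)$.

\begin{lem}\label{arcs}
Let $Z$ be smooth of bidegree $(k,m)$, with $m\ge2$.
\begin{itemize}
\item[(a)] A vertical line meets $Z$ in at most $m$ points, and a horizontal line in at most $k$ points. There are at most $5km$ special points.
\item[(b)] For $j\ge1$ and $a\in\R$, the equation $y^{(j)}=a$ holds at no more than $4jkm$ non-special points over $\X$.
\item[(c)] If $N$ points, including the special ones, are removed from $Z(\R)$, what remains over $\X$ consists of at most $N$ arcs. Each is the graph of an analytic function on an open interval.
\end{itemize}
\end{lem}
\begin{proof}
A form of bidegree $(k',m')$ that is not identically zero on $Z$ has at most $km'+k'm$ zeros there. This gives (a).

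By implicit differentiation, $(y^{(j)}-a)(\partial_yq)^{2j-1}$ agrees on $Z$ with a polynomial of bidegree at most $((2j-1)k,(2j-1)m)$. If it vanished identically, $Z$ would contain the graph of a polynomial, which is impossible because $Z$ is irreducible and $m\ge2$. This gives (b).

Every circle of $Z(\R)$ with a point over $\X$ contains a special point, since it either reaches $x=\pm1$ or has a point where $x$ is extremal. Removing $i\ge1$ points from a circle leaves $i$ arcs, and $x$ is strictly monotone on those over $\X$. This gives (c).
\end{proof}

\subsection{A function that is hard to follow}
Fix a $1$-periodic $C^\infty$ function $\psi$ with $|\psi|\le1$, such that $\psi(t)=t$ on $[0,0.5]$, $\psi=1$ on $[0.6,0.7]$ and $\psi=-1$ on $[0.8,0.9]$. Put
\begin{equation}\label{hard}
f_k(x):=A\,\psi(\omega x),\qquad\omega:=64k,\qquad A:=c_s\,\omega^{-s},
\end{equation}
where $c_s\in(0,1]$ is small enough that $f_k\in\cH^s$ for all $k$.

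\begin{thm}\label{lower}
Let $k,m\ge1$. If $p$ has bidegree at most $(k,m)$ and $\app$ is defined on $\X$, then $|f_k-\app|\ge c\,k^{-s}m^{-1}$ on a set of measure at least $1/2$.
\end{thm}
\begin{proof}
Let $q$ be the product of $\partial_yp$ and the factors $y-a$, where $a$ runs over the finite endpoints of $\Y$. If $\partial_yp\equiv0$, omit that factor. Then $q\ne0$ has bidegree at most $(k,m+1)$, and $q(x,\app(x))=0$ on $\X$. Let $0<\eta\le A/2$, and take the curve $Z$ of bidegree $(2k,2m+2)$ given by Lemma~\ref{smooth}.

The function $f_k$ has slope $\beta:=A\omega$ on $2\omega$ intervals of total length $1$. Let $B$ be the set of $x$ in these intervals with $|f_k(x)-\app(x)|\le\eta$. Over all but finitely many $x\in B$ there is a point of $Z(\R)$ with $|y-f_k(x)|\le2\eta$, and hence with $|y|\le2A$.

Cut $Z(\R)$ at the special points, over the endpoints of these intervals, and where $y'=\pm\beta/2$. By Lemma~\ref{arcs} this gives at most $Ckm$ arcs. On each, either $|y'|>\beta/2$ throughout or $|y'|<\beta/2$ throughout.

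A horizontal line meets $Z$ at most $2k$ times. So the total variation of $y$ along all arcs, within $|y|\le2A$, is at most $8Ak$. The arcs of the first kind therefore account for a part of $B$ of measure at most $16Ak/\beta=1/4$.

On an arc of the second kind over one of our intervals, $(y-f_k)'<-\beta/2$. Such an arc accounts for measure at most $8\eta/\beta$. Hence
\[
|B|\le\frac14+\frac{Ckm\,\eta}{A\omega}\le\frac12
\]
if $\eta=cA/m$ with $c$ small enough.
\end{proof}

\begin{cor}\label{multi}
Let $f(x_1,\dots,x_n)=f_k(x_1)$ on $[-1,1]^n$. If $p$ has degree at most $k$ in $x_1$ and $m$ in $y$, and $\app$ is defined on the cube, then $|f-\app|\ge c\,k^{-s}m^{-1}$ on at least a quarter of the cube.
\end{cor}
\begin{proof}
Apply Theorem~\ref{lower} on each line parallel to the first axis.
\end{proof}

For comparison, total degree $k$ in $(x_1,\dots,x_n)$ gives about $k^nm$ coefficients, and the corresponding manifold width of the H\"older ball has order $k^{-s}m^{-s/n}$.

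\subsection{The certificate of the semidefinite program}
Given samples $y_i=f(x_i)$ and a parameter $\alpha>0$, the SDP of \cite[\S3.2]{hkl} imposes the constraints
\begin{equation}\label{constraint}
p(x_i,y)-p(x_i,y_i)+\gamma(x_i,y_i)\ge\alpha(y-y_i)^2\qquad\text{for all }y\in\Y,
\end{equation}
and certifies the error $\sqrt{\gamma(x_i,y_i)/\alpha}$ at $x_i$.

\begin{prop}\label{sdp}
Suppose that the sample contains points $x_1<\dots<x_{k+2}$ at which $f_k$ takes the values $A$ and $-A$ alternately. If $(p,\gamma)$ satisfies \eqref{constraint} for $f=f_k$ and $\deg_xp\le k$, then
\[
\max_i\sqrt{\gamma(x_i,y_i)/\alpha}\ \ge\ 2A\ \ge\ c\,k^{-s},
\]
whatever the degree of $p$ in $y$ and the degree of $\gamma$.
\end{prop}
\begin{proof}
Otherwise, \eqref{constraint} at $y=-y_i$ shows that $p(x,-A)-p(x,A)$ is nonzero at each of these points and has the sign of $y_i$. A polynomial of degree at most $k$ cannot change sign $k+1$ times.
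\end{proof}

For uniform independent samples, the hypothesis holds with probability tending to one as the sample grows.

\section{Algebraic curves that follow a smooth graph}\label{sec:cover}

We now construct a curve with a real point close to $(x,f(x))$ on each vertical line. It is convenient to work on the circle $\T=\R/2\pi\mathbb Z$. Let $\cT_{k,m}$ be the space of polynomials of degree at most $m$ in $y$ whose coefficients are real trigonometric polynomials of degree at most $k$ in $\theta$.

Fix $f\in\cH^s$, and extend $\theta\mapsto f(\tan(\theta/2))$ from $[-\pi/2,\pi/2]$ to a function $g$ on $\T$ whose H\"older norm of order $s$ is at most $C$. By Jackson's theorem \cite[Chapter 7]{dl}, $g$ is within $CN^{-s}$ of a real trigonometric polynomial of degree at most $N$, for every $N\ge1$. Choose such polynomials $F_j$ for $N=2^j$, with $F_0=0$. A trigonometric polynomial of degree $N$ that is bounded by $1$ on $\R$ is bounded by $e^{N|\im\theta|}$ on $\C$. Therefore
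\begin{equation}\label{dyadic}
|g-F_j|\le C\,2^{-js}\ \text{ on }\T,\qquad|F_{j+1}-F_j|\le C_1\,2^{-js}\ \text{ for }|\im\theta|\le2^{-j}.
\end{equation}

\subsection{Real roots or slow growth}
Fix $\delta>0$. Let $\xi=(\xi_0,\dots,\xi_m)$ be a centered real Gaussian vector with
\[
\mathbb E\,\xi_j\xi_{j'}=\re\int_0^\infty(i\delta\sigma)^j(-i\delta\sigma)^{j'}e^{-\pi\sigma/2}\,d\sigma .
\]
Such a vector exists because the right-hand side is the real part of a Gram matrix. For $q\in\R[y]$ of degree at most $m$, put $q^\xi:=\sum_j\xi_jq^{(j)}/j!$. By Taylor's formula,
\[
K(y,y'):=\mathbb E\,q^\xi(y)q^\xi(y')=\re\int_0^\infty q(y+i\delta\sigma)\,q(y'-i\delta\sigma)\,e^{-\pi\sigma/2}\,d\sigma .
\]
We measure growth by the increasing function
\[
H(R):=m\log(1+R/m)+R\log(1+m/R),\qquad R>0.
\]
The substitution $R=mR'$ gives
\begin{equation}\label{mellin}
\int_0^\infty H(R)\,R^{-1-1/s}\,dR=C\,m^{1-1/s}.
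\end{equation}
The integral converges at $0$ because $s>1$.

\begin{lem}\label{tri}
Let $q\in\R[y]$ have degree at most $m$, let $y_0\in\R$, and put $I:=[y_0-4\delta,y_0+4\delta]$. At least one of the following holds:
\begin{itemize}
\item[(a)] $qq'$ has a root in $I$;
\item[(b)] $K(y_0,y_0+4\delta)<0$ or $K(y_0,y_0-4\delta)<0$;
\item[(c)] $|q(y)|\le2\,|q(y_0)|\exp H(3+|y-y_0|/\delta)$ for all $y\in\C$.
\end{itemize}
In case (b), $q^\xi$ has a root in $I$ with probability at least $1/2$.
\end{lem}
\begin{proof}
Two centered, jointly Gaussian variables with negative covariance have opposite signs with probability at least $1/2$. This proves the last statement.

Suppose that (a) and (b) fail. Then $|q|$ is monotone on $I$, so $|q|\le M:=|q(y_0)|$ on one half of $I$. Let $y_1=y_0\pm2\delta$ be the midpoint of that half, and put
\[
P(\sigma):=q(y_1+i\delta\sigma),\qquad h(\sigma):=P(\sigma)P(-\sigma)e^{-\pi\sigma/2}.
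\]
Since $e^{-\pi(\sigma-2i)/2}=-e^{-\pi\sigma/2}$, Cauchy's theorem gives
\[
0\le K(y_1+2\delta,y_1-2\delta)=-\re\int_0^\infty h(\sigma-2i)\,d\sigma=-\re\int_{-2i}^0h-\int_0^\infty h .
\]
We have $|h|\le M^2$ on the segment from $-2i$ to $0$, and $P(-\sigma)=\overline{P(\sigma)}$ for real $\sigma$. Hence $\int_0^\infty|P|^2e^{-\pi\sigma/2}d\sigma\le2M^2$. With $w(\sigma):=1/(2\cosh(\pi\sigma/2))$, it follows that
\begin{equation}\label{l2}
\int_\R|P|^2w\,d\sigma\le4M^2 .
\end{equation}

Define the Meixner--Pollaczek polynomials $P_j$, of degree $j$, by
\[
\Phi(\sigma,z):=(1+z^2)^{-1/2}e^{\sigma\arctan z}=\sum_{j\ge0}P_j(\sigma)z^j,\qquad|z|<1.
\]
They are orthonormal for $w$. Indeed, $\int e^{a\sigma}w\,d\sigma=1/\cos a$ for $|a|<\pi/2$, which gives $\int\Phi(\sigma,z)\Phi(\sigma,z')w\,d\sigma=1/(1-zz')$ for small $z,z'$.

Let $\sigma\in\C$ and $R\ge|\sigma|+1$, and put $\rho:=m/(m+R)$. On $|z|=\rho$ we have $|\arctan z|\le\frac12\log\frac{1+\rho}{1-\rho}$ and $|1+z^2|^{-1}\le\frac{1+\rho}{1-\rho}$. Parseval's identity on this circle yields
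\[
\sum_{j\le m}|P_j(\sigma)|^2\le\rho^{-2m}\Big(\frac{1+\rho}{1-\rho}\Big)^R=\Big(1+\frac Rm\Big)^{2m}\Big(1+\frac{2m}R\Big)^R\le e^{2H(R)} .
\]
By \eqref{l2} and the Cauchy--Schwarz inequality, $|P(\sigma)|\le2Me^{H(R)}$. Since $|y_1-y_0|=2\delta$, this is (c).
\end{proof}

\subsection{Slow growth allows few zeros along the graph}
Let $E\subset\T$ be a nonempty finite union of closed arcs of positive length. On the cylinder $\C/2\pi\mathbb Z$, let $\varphi_j$ be the continuous function that equals $1$ on $E$, vanishes for $|\im\theta|\ge2^{-j}$, and is harmonic elsewhere. Thus $\varphi_j$ is the harmonic measure of $E$ in a strip, and it is superharmonic in that strip.

\begin{lem}\label{count}
Let $L\ge0$ be an integer, $\delta=2^{-Ls}$, and $0\ne q\in\cT_{k,m}$. Suppose that
\begin{equation}\label{growth}
|q(\theta,y)|\le2\,|q(\theta,F_L(\theta))|\exp H\big(3+|y-F_L(\theta)|/\delta\big)\qquad(\theta\in E,\ y\in\C).
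\end{equation}
Then $q(\theta,F_L(\theta))\not\equiv0$, and its zeros $\theta_i$ satisfy
\[
\sum_i\varphi_L(\theta_i)\le2k+C\,2^Lm^{1-1/s}.
\]
\end{lem}
\begin{proof}
If $q(\theta,F_L(\theta))\equiv0$, then \eqref{growth} forces $q=0$. Put $\rho_j:=2C_12^{-js}$ for $0\le j<L$ and $\rho_L:=0$. The functions
\[
u_j(\theta):=\log\max_{|\tau|\le\rho_j}|q(\theta,F_j(\theta)+\tau)|,\qquad0\le j\le L,
\]
where $\tau$ is complex, are subharmonic on the cylinder. Let $\mu_j:=\Delta u_j/2\pi$ be their Riesz measures. The measure $\mu_L$ counts the zeros $\theta_i$. Since $F_0=0$, we have $u_0\le k|\im\theta|+\mathrm{const}$. The mean of $u_0$ over $\im\theta=t$ is therefore a convex function of $t$ with slopes in $[-k,k]$, so $\mu_0$ has mass at most $2k$.

Let $j<L$. By \eqref{dyadic}, the disc defining $u_{j+1}$ lies inside the disc defining $u_j$ when $|\im\theta|\le2^{-j}$. Hence
\begin{equation}\label{up}
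u_{j+1}\le u_j\qquad\text{for }|\im\theta|\le2^{-j}.
\end{equation}
For real $\theta$ all the discs contain $F_L(\theta)$. So \eqref{growth} gives
\begin{equation}\label{down}
u_j\le u_L+a_j\le u_{j+1}+a_j\quad\text{on }E,\qquad a_j:=\log2+H(3+2\rho_j/\delta).
\end{equation}

By the maximum principle, $\varphi_{j+1}\le\varphi_j$ everywhere, and $0\le\varphi_j\le1-2^j|\im\theta|$ in the strip. We can write $\Delta\varphi_j=\nu^+-\nu^-$ with positive measures $\nu^\pm$. Here $\nu^-$ is carried by $E$, while $\nu^+$ is carried by the two circles $|\im\theta|=2^{-j}$ and has density at most $2^j$. As $\varphi_j$ has compact support, both measures have the same mass, which is at most $4\pi2^j$.

For subharmonic $u\not\equiv-\infty$ we have
\[
\int\varphi_j\,\Delta u=\int u\,d\nu^+-\int u\,d\nu^- .
\]
For smooth $u$ this is the definition of $\Delta\varphi_j$. The general case follows by decreasing mollification, and all terms are finite because the first two are. Apply this to $u_j$ and $u_{j+1}$, using \eqref{up} for $\nu^+$ and \eqref{down} for $\nu^-$. We obtain
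\[
\int\varphi_{j+1}\,d\mu_{j+1}\le\int\varphi_j\,d\mu_{j+1}\le\int\varphi_j\,d\mu_j+2^{j+1}a_j .
\]
Now sum over $j$. Since $a_j\le2H(C2^{(L-j)s})$ and $H$ is increasing, \eqref{mellin} gives
\[
\int\varphi_L\,d\mu_L\le2k+2^{L+2}\sum_{i\ge1}2^{-i}H(C2^{is})\le2k+C\,2^Lm^{1-1/s}.\qedhere
\]
\end{proof}

\subsection{Covering the graph}
We first cover a quarter of a prescribed set.

\begin{lem}\label{quarter}
Let $B\subset\T$ be a finite union of arcs with $|B|>0$, and put $\Lambda:=1+\log(2\pi/|B|)$. There are a nonzero $Q\in\cT_{3k,3m}$ and a finite union of arcs $B'\subset B$ with $|B'|\ge|B|/4$, such that for $\theta\in B'$ the polynomial $Q(\theta,\cdot)$ has a real root within $C\Lambda^s\eps$ of $g(\theta)$.
\end{lem}
\begin{proof}
Let $0<c_0\le1/(24\pi)$ be a small constant. If $m<\Lambda/c_0$, take $Q=y-F$, with $F$ a Jackson polynomial of degree $k$. The error is then at most $Cm\eps\le C\Lambda\eps$. If $c_0km^{1/s}<\Lambda$, then $\Lambda^s\eps>c_0^s$ and $Q=y$ works. In the remaining case, let $L\ge0$ be the largest integer with
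\[
2^L\le c_0\,km^{1/s}/\Lambda .
\]
Put $\delta:=2^{-Ls}$, so that $\delta\le C\Lambda^s\eps$, and put $D:=km$.

\emph{Choice of the curve.}
Choose $\theta_1,\dots,\theta_D$ dividing $\T$ into arcs $I_1,\dots,I_D$, where $I_i$ starts at $\theta_i$ and $|B\cap I_i|=|B|/D$. Since $\dim\cT_{k,m}>D$, there is a nonzero $q\in\cT_{k,m}$ with $q(\theta_i,F_L(\theta_i))=0$ for all $i$. Since $D>2k$, we have $\partial_yq\not\equiv0$.

Let $B_0$ be the set of $\theta\in B$ for which (a) or (b) of Lemma~\ref{tri} holds for $q(\theta,\cdot)$ and $y_0=F_L(\theta)$. These conditions are semi-algebraic in $(\cos\theta,\sin\theta)$, so $B_0$ is a finite union of arcs, some of which may be points. We claim that $|B_0|\ge|B|/2$.

Granting this, put $Q:=q\cdot\partial_yq\cdot q^\xi$, where $q^\xi$ is formed in the variable $y$. Almost surely $\xi_0\ne0$, and then $Q\ne0$. For each $\theta\in B_0$, with probability at least $1/2$, the polynomial $Q(\theta,\cdot)$ has a real root within $4\delta$ of $F_L(\theta)$. By Fubini's theorem, for some $\xi$ with $\xi_0\neq0$ the set $B'$ of all $\theta\in B$ with such a root has measure at least $|B|/4$. This set is semi-algebraic too, and \eqref{dyadic} completes the proof.

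\emph{Proof of the claim.}
Suppose that it fails, and let $E$ be the closure of the interior of $B\setminus B_0$. Then $|E|\ge|B|/2$, and \eqref{growth} holds by Lemma~\ref{tri} and continuity.

At least $D/3$ of the sets $E_i:=E\cap\overline{I_i}$ have measure at least $|B|/(4D)$. At most $D/6$ of the arcs $I_i$ are longer than $12\pi/D$. Put $t:=24\pi/D$, and note that $t\le2^{-L}\le1$. For at least $D/6$ indices $i$, the set $E_i$ has measure at least $|B|/(4D)$ and lies within $t/2$ of $\theta_i$.

Fix such an $i$. Let $G(z,z')$ be the Green function of the disc with center $\theta_i$ and radius $t$, and let $V(z)$ be its average over $z'\in E_i$. Since $G(z,z')\le\log(2t/|z-z'|)$ and $G(\theta_i,z')=\log(t/|\theta_i-z'|)$, we have
\[
V\le\log\frac{4et}{|E_i|}\le C\Lambda,\qquad V(\theta_i)\ge\log2 .
\]
The function $V$ is continuous, harmonic off $E_i$, and zero on the boundary of the disc. The function $\varphi_L$ is nonnegative and superharmonic in the disc, and equals $1$ on $E_i$. Hence $\varphi_L\ge V/(C\Lambda)$ in the disc, and $\varphi_L(\theta_i)\ge c/\Lambda$. Lemma~\ref{count} now gives
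\[
\frac{cD}{\Lambda}\le2k+C\,2^Lm^{1-1/s}\le(2+C)\,c_0\frac D\Lambda ,
\]
where $c$ and $C$ do not depend on $c_0$. This is false for small $c_0$.
\end{proof}

To cover the whole graph we repeat this step. For a polynomial $q(x,y)$, define
\[
e_q(x):=\inf\{y-f(x):\ y\ge f(x),\ q(x,y)=0\}.
\]
Using only roots above the graph will simplify the choice of branches in Section~\ref{sec:upper}.

\begin{prop}\label{cover}
Let $f\in\cH^s$ and $1\le r\le\infty$. There is a nonzero $q\in\R[x,y]$ of bidegree at most $(Ck,Cm)$ such that $e_q\le C/m$ on $\X$ and
\[
\|e_q\|_{L^r(\X)}\le\begin{cases}C\eps,&r<\infty,\\ C\eps\log^{2s+1}(2km),&r=\infty.\end{cases}
\]
\end{prop}
\begin{proof}
It suffices to construct an element of $\cT_{Ck,Cm}$ with these properties relative to $g$. The substitution $x=\tan(\theta/2)$, followed by clearing denominators, then gives $q$. We build this element as a product. A factor with a root within $\eta$ of $g(\theta)$ has a root in $[g(\theta),g(\theta)+2\eta]$ after a translation by $\eta$ in $y$. So we need only bound distances, with one bound for each factor.

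Put $N:=\min(k,m)$. We always include the factor $y-F$, with $F$ a Jackson polynomial of degree $k$, and $m+1$ equally spaced horizontal lines across the range of $g$. These alone give, at every point, the error
\begin{equation}\label{fallback}
C\min(k^{-s},1/m)\le CN^s\eps .
\end{equation}

The other factors are chosen in stages $i=0,1,\dots,i_0-1$, starting from the uncovered set $\T$. At stage $i$ we do nothing if the uncovered set has measure at most $2\pi(3/4)^{i+1}$. Otherwise we apply Lemma~\ref{quarter} to it, with degrees $(k_i,m_i)$ specified below, and remove $B'$. Thus the uncovered set before stage $i$ has measure at most $2\pi(3/4)^i$, and stage $i$ has error at most $C(i+1)^sk_i^{-s}m_i^{-1}$.

\emph{The case $r<\infty$.}
Fix $\lambda\in(0,1)$ with $\lambda^{r(s+1)}>3/4$. Let $i_0$ be the least integer with $\lambda^{i_0}N<1$. For $i<i_0$ take $k_i=\lceil\lambda^ik\rceil\le2\lambda^ik$ and $m_i=\lceil\lambda^im\rceil\le2\lambda^im$. The product lies in $\cT_{Ck,Cm}$. The set left uncovered has measure at most $2\pi(3/4)^{i_0}\le2\pi N^{-r(s+1)}$, and there we use \eqref{fallback}. The $r$th power of the $L^r$ error is at most
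\[
C\eps^r\sum_{i\ge0}(3/4)^i(i+1)^{rs}\lambda^{-ir(s+1)}+CN^{-r(s+1)}(N^s\eps)^r\le C\eps^r .
\]

\emph{The case $r=\infty$.}
First take $(k_i,m_i)=(k,m)$ and $i_0=\lceil C_2\log(2km)\rceil$, with $C_2$ large. Let $Q\in\cT_{3i_0k,3i_0m}$ be the product of the factors from these stages. Let $F^*$ be a Jackson polynomial of degree $km$, and put $\eta:=Ci_0^s\eps$. The open set $W$ of those $\theta$ for which $Q(\theta,\cdot)$ has no root in $[F^*(\theta)-\eta,F^*(\theta)+\eta]$ has measure at most $2\pi(3/4)^{i_0}$.

If one of the two functions $Q(\theta,F^*(\theta)\pm\eta)$ vanishes identically, then $W$ is empty. Otherwise, pass to the variable $x=\tan(\theta/2)$ and let $Q_0$ be the square-free part of the numerator of $Q$. Simple roots persist under perturbation. So every boundary point $\theta\ne\pi$ of $W$ is a zero of one of these two functions, or of the resultant of $Q_0$ and $\partial_yQ_0$ in $y$. Hence $W$ consists of at most $C(i_0km)^2$ arcs, and its difference set satisfies
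\[
|W-W|\le C(i_0km)^2\,|W|<\eps
\]
when $C_2$ is large. Choose $h\in(0,\eps)\setminus(W-W)$. Then $\theta$ and $\theta+h$ never both lie in $W$. Since $g$ is Lipschitz, $Q(\theta,y)Q(\theta+h,y)$ has a real root within $Ci_0^s\eps$ of $g(\theta)$ for every $\theta$.

This polynomial has degrees too large by a factor $Ci_0$. If $N\ge i_0$, run the construction with $\lceil k/i_0\rceil$ and $\lceil m/i_0\rceil$ in place of $k$ and $m$. The result lies in $\cT_{Ck,Cm}$ and has error at most $Ci_0^{2s+1}\eps$. If $N<i_0$, then \eqref{fallback} is already enough.
\end{proof}

\section{From curves to minimizers}\label{sec:upper}

The curve of Proposition~\ref{cover} may also have many branches far from the graph of $f$. It remains to find a polynomial whose minimizers stay near the useful arcs.

\subsection{Selection of arcs}

\begin{lem}\label{select}
Let $Z=\{q=0\}$ be smooth of bidegree $(k,m)$. Let $S\subset Z(\R)\cap\R^2$ be a union of at most $N$ compact connected sets, and let $U\subset\R^2$ be an open set containing $S$. Put $b:=1+\lceil N/(2km)\rceil$. There is $p\in\R[x,y]$ of bidegree at most $(2bk,2bm)$ with $p<0$ on $S$ and $p>0$ on $\R^2\setminus U$.
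\end{lem}
\begin{proof}
Each component of $S$ is a point, an arc or a circle of $Z(\R)$. So there is a smooth function on $Z(\R)$ that is negative on $S$, is positive outside $U$, and has at most $2N$ zeros, all simple. Extend it to the torus and approximate it in $C^1$ by a trigonometric polynomial in $2\arctan x$ and $2\arctan y$. This gives a real rational function $\chi$ on $Z$ with the same three properties and no real poles.

The degree of $\chi$ may be very large, and we now reduce it. Its non-real zeros and poles come in conjugate pairs, so
\[
\dv\chi=D_0+D_1+\overline{D_1},
\]
where $D_0$ is the divisor of real zeros and $D_1$ is supported on non-real points. Thus $\deg D_1=-\frac12\deg D_0\ge-N$.

Let $\cL$ be the restriction of $\mathcal O(bk,bm)$ to $Z$. The bundle $\cL(D_1)$ has degree at least $2bkm-N\ge2km$, which exceeds twice the genus. Hence there are meromorphic sections $\sigma_1,\dots,\sigma_t$ of $\cL$ with $\dv\sigma_i+D_1\ge0$ and no common zero on $Z(\R)$. Writing $\sigma_i^*(z):=\overline{\sigma_i(\bar z)}$, put
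\[
v:=\chi\sum_i\sigma_i\sigma_i^* .
\]
Each term has an effective divisor, so $v$ is a holomorphic section of $\cL^2$. It is therefore the restriction of a form of bidegree $(2bk,2bm)$. As $v$ is invariant under conjugation, we can take this form real. We denote the corresponding polynomial by $v$ as well.

After division by $(1+x^2)^{bk}(1+y^2)^{bm}$, both $v$ and $q^{2b}$ are continuous on the real torus. The first has the sign of $\chi$ on $Z(\R)$. The second is nonnegative and vanishes exactly on $Z(\R)$. The complement of $U$ in the torus is compact, so $p:=v+Mq^{2b}$ has the required signs for large $M$.
\end{proof}

\subsection{The upper bound}

\begin{thm}\label{upper}
Let $s>1$, $J\ge1$, $1\le r\le\infty$ and $f\in\cH^s_J$. For $k,m\ge d_0(s,J,r)$ there is $p$ of bidegree at most $(k,m)$ such that $\app$ is defined on $\X$ and the following holds.
\begin{itemize}
\item[(a)] If $r<\infty$, then $\|f-\app\|_{L^r(\X)}\le Ck^{-s}m^{-1}$.
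\item[(b)] If $r=\infty$, then $|f-\app|\le Ck^{-s}m^{-1}\log^{2s+1}(km)$ outside any open neighborhood, fixed in advance, of the at most $J-1$ interior breakpoints of $f$. The constant does not depend on this neighborhood.
\end{itemize}
\end{thm}
\begin{proof}
It suffices to obtain these bounds with bidegree at most $(Ck,Cm)$, for large $k$ and $m$. Apply Proposition~\ref{cover} to the members of $\cH^s$ that make up $f$, multiply the resulting polynomials, and apply Lemma~\ref{smooth} with $\eta=\eps$. We obtain a smooth curve $Z$ of bidegree at most $(Ck,Cm)$, and a function $e\le C/m$ satisfying the $L^r$ bound of Proposition~\ref{cover}, such that
\begin{equation}\label{meets}
Z\ \text{ meets }\ \{x\}\times[f(x),f(x)+e(x)]\quad\text{for all but finitely many }x\in\X.
\end{equation}

\emph{Cutting the curve.}
Split $\X$ into at most $k+J$ intervals of length at most $2/k$, with no breakpoint of $f$ in their interiors. On each, a Taylor polynomial $T$ of degree at most $\ell$ satisfies $|f'-T'|\le\beta:=(2/k)^{s-1}$. Cut $Z(\R)$ at the special points, over the endpoints of these intervals, and where $y^{(\ell+1)}=0$. By Lemma~\ref{arcs} this gives at most $Ckm$ arcs.

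On each arc, the $\ell$th derivative of $y'-T'\pm2\beta$ is $y^{(\ell+1)}$, which does not vanish. By Rolle's theorem, each of these two functions has at most $\ell$ zeros there. Cut at these zeros too. On every resulting arc, one of two things happens.
\begin{itemize}
\item $|y'-T'|<2\beta$ throughout. Then $|(y-f)'|\le3\beta$, and we call the arc \emph{flat}.
\item $|y'-T'|>2\beta$ throughout. Then $y-f$ is strictly monotone, and we make one more cut at its zero, if it has one.
\end{itemize}
In total there are at most $Ckm$ cuts, and $y-f$ has constant sign on each arc that is not flat.

\emph{Choosing branches.}
The $x$-coordinates of the cuts, the endpoints above and a grid of mesh $1/(km)$ divide $\X$ into at most $Ckm$ open intervals. Over such an interval $I$, the set $Z(\R)$ is a union of disjoint analytic graphs. Among those with $y(x)\ge f(x)$ for at least one $x\in I$, let $y_I$ be the lowest. By \eqref{meets} it exists, and $y_I\le f+e$ with finitely many exceptions. If its arc is not flat, then $y_I\ge f$ on $I$. If its arc is flat, then $y_I\ge f-3\beta/(km)$ on $I$. Thus
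\begin{equation}\label{branch}
|y_I-f|\le e+C\eps\quad\text{almost everywhere on }I.
\end{equation}

Let $S$ be the union of the closures of the graphs of the $y_I$. It is a union of at most $Ckm$ compact connected subsets of $Z(\R)$, and it projects onto $\X$. For large $m$ it lies in $\X\times[-2,2]$.

\emph{The argmin.}
Let $U$ be any open set with $S\subset U\subset\R\times(-3,3)$. Lemma~\ref{select} gives $p$ of bidegree at most $(Ck,Cm)$, where $C$ does not depend on $U$. For each $x\in\X$, the polynomial $p(x,\cdot)$ is negative somewhere in $\Y$, and it is positive whenever $(x,y)\notin U$. So it attains its minimum on $\Y$, and every minimizer satisfies $(x,y)\in U$.

For (a), take a compact subset $X'$ of the union of the intervals $I$, with $|\X\setminus X'|\le\eps^r$. Obtain $U$ from $\R\times(-3,3)$ by deleting the points with $x\in X'\cap I$ and $|y-y_I(x)|\ge\eps$, for each $I$. By \eqref{branch}, the error is at most $e+C\eps$ almost everywhere on $X'$. Elsewhere it is at most $4$.

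For (b), let $X'$ be the complement in $\X$ of the given neighborhood, and put $\eta:=\|e\|_{L^\infty}+C\eps$. By \eqref{branch} and continuity, $|y-f(x)|\le\eta$ on the part of $S$ over $X'$. Obtain $U$ by deleting the points with $x\in X'$ and $|y-f(x)|\ge2\eta$.
\end{proof}

\begin{rem}[Ties]
The proof controls all minimizers of $p(x,\cdot)$. So Theorem~\ref{upper} holds for any measurable rule for breaking ties in \eqref{argmin}.
\end{rem}

\section{Discussion and conclusion}

For univariate piecewise H\"older functions of smoothness $s>1$, the two degrees of a polynomial argmin play different roles. In the worst-case $L^r$ error, $r<\infty$, the degree in $x$ contributes Jackson's factor $k^{-s}$, and the degree in $y$ contributes exactly $1/m$. At equal degree the model therefore outperforms polynomials and rational functions, even for functions without jumps. At an equal number of coefficients, it is best to keep the degree in $y$ bounded.

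Three questions remain open. First, we do not know whether a logarithmic factor is needed in the uniform norm. Second, our upper bound is univariate. Corollary~\ref{multi} holds in every dimension, but we do not claim that it is sharp for $n\ge2$, and Lemma~\ref{select} is specific to curves. Third, our construction gives no control on the conditioning of $p$. Proposition~\ref{sdp} limits the certificate of the SDP in \cite{hkl}, but says nothing about the true error of its output. It would be useful to know whether a stable convex method can reach the rate $k^{-s}m^{-1}$ from samples.

\begin{thebibliography}{99}

\bibitem{bbs} L. Baldi, G. Blekherman, R. Sinn. Nonnegative polynomials and moment problems on algebraic curves. arXiv:2407.06017, 2024.

\bibitem{cohen} A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal stable nonlinear approximation. Found. Comput. Math. 22:607--648, 2022.

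\bibitem{dhm} R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. Manuscripta Math. 63:469--478, 1989.

\bibitem{dl} R. DeVore, G. G. Lorentz. Constructive Approximation. Springer, 1993.

\bibitem{dokken} T. Dokken. Aspects of intersection algorithms and approximation. Doctoral thesis, University of Oslo, 1997.

\bibitem{hartshorne} R. Hartshorne. Algebraic Geometry. Springer, 1977.

\bibitem{hkl} D. Henrion, M. Korda, J. B. Lasserre. Polynomial argmin for recovery and approximation of multivariate discontinuous functions. arXiv:2302.06945, 2023.

\bibitem{kls} R. Koekoek, P. A. Lesky, R. F. Swarttouw. Hypergeometric Orthogonal Polynomials and Their $q$-Analogues. Springer, 2010.

\bibitem{marx} S. Marx, E. Pauwels, T. Weisser, D. Henrion, J. B. Lasserre. Semi-algebraic approximation using Christoffel--Darboux kernel. Constr. Approx. 54:391--429, 2021.

\bibitem{oster} M. Oster, R. Schneider. Some suggestions concerning the conjecture in: `Tractable semi-algebraic approximation using Christoffel--Darboux kernel'. arXiv:2203.12889, 2022.

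\bibitem{pp} P. P. Petrushev, V. A. Popov. Rational Approximation of Real Functions. Cambridge University Press, 1987.

\bibitem{ransford} T. Ransford. Potential Theory in the Complex Plane. Cambridge University Press, 1995.

\bibitem{scheiderer} C. Scheiderer. A Positivstellensatz for projective real varieties. Manuscripta Math. 138:73--88, 2012.

\bibitem{siegel} J. W. Siegel. Sharp lower bounds on the manifold widths of Sobolev and Besov spaces. arXiv:2402.04407, 2024.

\bibitem{witt} E. Witt. Zerlegung reeller algebraischer Funktionen in Quadrate. Schiefk\"orper \"uber reellem Funktionenk\"orper. J. Reine Angew. Math. 171:4--11, 1934.

\end{thebibliography}
\end{document}
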